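# Nearly Tight Error Bounds for Random Repeat-Accumulate Codes Decoded via the Sherali–Adams and Lasserre Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decoders obtained by tightening the linear-programming decoder of a regular repeat-accumulate code with $D$ levels of the Sherali–Adams or Lasserre hierarchy. Fix a repetition degree $q\ge3$ and $\epsilon>0$, and choose the interleaver at random. With high probability, for all $C\ln n\le D\le n^{1-2/q-\epsilon}$, the number of worst-case errors that either decoder corrects lies between $cD$ and $D\exp(C\sqrt{\ln n})$. Here $n$ is the block length and $c,C$ depend only on $q$. On a binary symmetric channel with sufficiently small crossover probability, the same two bounds hold for the negative logarithm of the word error probability. The lower bound on the error probability holds for every $D$, every interleaver satisfying a spectral condition, and every memoryless binary-input symmetric channel whose log-likelihood ratio has finite nonzero mean absolute value.

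## I. Introduction

Repeat-accumulate (RA) codes [2] are the simplest relatives of Turbo codes [1], and they were the first codes analyzed under linear-programming (LP) decoding. Feldman and Karger [3] proved an inverse-polynomial bound on the word error probability (WEP) of RA(2) codes, which Halabi and Even [5] sharpened. Goldenberg and Burshtein [6] used Euler tours to obtain inverse-polynomial bounds for all even repetition degrees. Even and Halabi [7] recovered these bounds through local optimality, and listed their improvement for $q\ge3$ as an open question.

There is reason to expect much more when $q\ge3$. A random RA($q$) code then has minimum distance at least $n^{1-2/q-o(1)}$ [8], which suggests an error probability of $\exp(-n^{\Omega(1)})$. For expander LDPC codes, LP decoding does correct a number of errors proportional to the minimum distance [9].

If the basic LP falls short, it can be tightened. Level $D$ of the Sherali–Adams or Lasserre hierarchy is a convex program of size $n^{O(D)}$ that retains the maximum-likelihood (ML) certificate property. Whether such tightening helps was asked in [4], [10]. The closest earlier work is that of Ghazi and Lee [11]. They showed that, for random LDPC codes of suitable check degree $d_c$, linearly many levels correct only an $O(1/d_c)$ fraction of errors. Their obstruction requires linearly many errors.

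We determine the performance of both hierarchies on random RA($q$) codes, $q\ge3$, for $C\ln n\le D\le n^{1-2/q-\epsilon}$. Level $D$ corrects $Dn^{o(1)}$ worst-case errors, and on a low-noise binary symmetric channel (BSC) its WEP is $\exp(-Dn^{o(1)})$. Thus correcting $w$ errors takes a program of size $\exp(wn^{-o(1)})$, which on this scale is the cost of exhaustive search. No level $n^{o(1)}$ reaches an error probability of $\exp(-n^{\Omega(1)})$. The obstruction is a single burst: at level $D$, a long run of ones can lie within distance $Dn^{o(1)}$ of a feasible point.

To construct this point we cut the trellis into blocks, as in the distance bounds of [19], and glue together local views of a low-weight word that need not exist. Lasserre solutions of this kind were constructed in [12], [13] when the local distributions are pairwise independent, and we borrow their use of closed sets. Our distributions are only weakly correlated, and their alphabet has size $n^{1-o(1)}$. We prove positivity by a descent argument. Its truncated expansion is in the spirit of [15], and its passage from degree two to higher degrees is in the spirit of [16]. The scale $\exp(\sqrt{\ln n})$ comes from the log-density threshold for dense subgraphs [17]; see [18] for Lasserre lower bounds for that problem.

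Section II defines the decoders. Section III derives the error bounds for regular codes. Section IV discusses their scope and treats irregular codes, and Section V summarizes.

## II. Preliminaries

Fix $q\ge3$ and let $n=qk$. An interleaver is a $q$-to-one map $\pi:[n]\to[k]$. Information bits $x_1,\dots,x_k$ determine code bits $y_1,\dots,y_n$ through the checks
$$c_i:=x_{\pi(i)}+y_{i-1}+y_i=0\pmod 2,\qquad y_0=0 .$$
Only $y$ is transmitted, and the trellis is not terminated. By [8, Theorem 1], for each fixed $\epsilon>0$ a uniformly random interleaver gives minimum distance $d_{\min}>n^{1-2/q-\epsilon}$ with probability tending to one.

The channel is memoryless, binary-input and output-symmetric (MBIOS), with log-likelihood ratios $\gamma_i$. On the BSC we rescale them to $\pm1$. We put
$$\Lambda=\exp(\sqrt{\ln n}),\qquad \lambda=1/\Lambda,\qquad L=\lceil\Lambda^4\rceil .$$
Implied constants depend only on $q$, and $n$ is sufficiently large, uniformly in $D$. We use the standard fact that a graph of maximum degree $g$ has at most $(eg)^j$ connected sets of size $j$ containing a given vertex.

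### A. Two Hierarchies of Programs to Decode Repeat-Accumulate Codes

A *form* $a$ is a sum modulo 2 of some of the variables $x_t,y_i$. Its weight $|a|$ is the number of variables in it. A real function $F$ on the forms of weight at most $2D$ defines, by $F[(-1)^a]=F(a)$, a linear functional on the real functions of degree at most $2D$ on $\{0,1\}^{k+n}$. Write $\omega_i=F[y_i]=(1-F(y_i))/2$.

The level-$D$ Lasserre decoder minimizes $\sum_i\gamma_i\omega_i$ subject to
$$F(0)=1,\qquad F(a)=F(a+c_i)\ \text{ whenever both sides are defined},\tag{1}$$
$$\big(F(a+b)\big)_{|a|,|b|\le D}\ \text{ is positive semidefinite}.\tag{2}$$
We call a solution of (1) and (2) a *level-$D$ pseudocodeword*.

The Sherali–Adams decoder replaces (2) by $F[J]\ge0$ for every indicator $J$ of an assignment to at most $D$ variables. This is a linear program, and it is a weaker relaxation because $J=J^2$. For $D\ge3$ both are at least as tight as the LP of [3], [6], since the distributions they induce on the checks form an agreeable unit flow on the trellis.

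Decoding succeeds if $\omega$ equals the transmitted codeword at every optimum. Multiplying $F(a)$ by $(-1)^{a(x,y)}$, for a codeword $(x,y)$, preserves both feasible sets. We may therefore assume that the zero word is sent. A statement about "the level-$D$ decoder" applies to both hierarchies.

## III. Error Bounds for Regular RA($q$) Codes with $q\ge3$

We first show what level $D$ achieves. Most of the section then shows that it achieves little more.

**Theorem 1.** *Take any interleaver, and suppose that $m=\min(\lfloor D/(5q)\rfloor,d_{\min})\ge2$. The level-$D$ decoder corrects every pattern of fewer than $(m-1)/6$ errors. On the BSC with crossover probability $p\le(16eq)^{-12}$,*
$$\mathrm{WEP}\le 2n\,2^{-m}.$$

*Proof.* Call two code positions adjacent if they occur in checks of the same information bit. Degrees in this graph are at most $4q$. Let $\mathcal E$ be the error set. A connected set $X$ is *dense* if $|X|\le3|X\cap\mathcal E|$, and *heavy* if $|X|\le1+6|X\cap\mathcal E|$.

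We show that decoding succeeds if all heavy sets have size less than $m$. This gives the first claim at once. The second follows by a percolation count, as in [20]: a heavy set of size $j\ge2$ contains at least $j/12$ errors, and
$$\sum_{j\ge m}n(4eq)^j2^jp^{j/12}\le2n2^{-m}.$$

Given $y\in\{0,1\}^n$ and $\mathcal E'\subseteq\mathcal E$, process the errors $i\in\mathcal E'\cap\operatorname{supp}y$ in increasing order. Each lists its component of $\operatorname{supp}y$ in breadth-first order from $i$. It then claims the first three unclaimed positions, or all that remain. Let $O(\mathcal E')$ be the claimed set. By induction on the steps, it is monotone in $\mathcal E'$. A claimed position is joined to its owner through claimed positions, so the components of $O(\mathcal E')$ are dense.

The indicator $o_j(y)$ of $j\in O(\mathcal E)$ can be computed with at most $D$ adaptive queries to $y$. Start with $X=\{j\}$, and repeat two operations until neither enlarges $X$:

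- add a dense set that is disjoint from $X$ and adjacent to it;
- add $O(\mathcal E\cap X)$.

By monotonicity $X$ stays heavy, so $|X|<m$. Only $X$ and its neighbors are queried, which is at most $D$ positions.

Now run the process for all of $\mathcal E$. Inductively, the positions claimed by errors outside $X$ form dense sets disjoint from $X$. These cannot be adjacent to $X$, so such errors never reach $X$. The errors inside $X$ therefore act as they do in the process for $\mathcal E\cap X$, which determines $o_j$.

Thus $y_j-o_j$ is a sum of indicators of assignments to at most $D$ variables, and $F[o_j]\le\omega_j$ for every feasible $F$. Counting claims in each component gives
$$3\sum_{i\in\mathcal E}y_i=\sum_jo_j+\sum_{A\text{ dense}}\big(3|A\cap\mathcal E|-|A|\big)J_A,$$
where $J_A$ indicates that $y=1$ on $A$ and $y=0$ on its other neighbors.

A nonempty dense set has size less than $d_{\min}$, so $1_A$ violates some $c_i+c_{i'}$ with $\pi(i)=\pi(i')$. The variables of this form are pairwise adjacent, so $J_A$ fixes all of them. Hence $(-1)^{c_i+c_{i'}}J_A=-J_A$, and (1) gives $F[J_A]=0$. We conclude that $3\sum_{i\in\mathcal E}\omega_i\le\sum_j\omega_j$. The cost is then at least $\frac13\sum_j\omega_j$, which is positive unless $\omega=0$. ∎

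For the converse, cut $[n]$ into consecutive *blocks* of length $L$, except that the last has length in $[L,2L)$. Let $\Omega$ be the set of blocks, with the measure $\nu(\beta)=|\beta|/n$. Choose a uniform information bit, order its $q$ positions at random, and record their blocks. This defines a law $\rho$ on $\Omega^q$ with marginals $\nu$.

A law on $\Omega^q$ with marginals $\nu$ is *weakly correlated* if any two distinct coordinates $\beta,\beta'$ satisfy
$$|\mathbb E f(\beta)g(\beta')|\le\lambda\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}$$
for all $f,g$ of mean zero. The interleaver is *mixing* if $\rho$ is weakly correlated.

**Lemma 1.** *A uniformly random interleaver is mixing with probability at least $1-e^{-\Lambda}$.*

*Proof.* See Appendix A.

**Codewords assembled from pieces.** For each tuple in the support of $\rho$, fix an information bit $t$ that produces it. The *piece* $p\in\mathbb F_2^{k+n}$ of the tuple has $x_t$ as its only nonzero information bit. Its $y$-part is the sum, over $i\in\pi^{-1}(t)$, of the interval from the first position of the block of $i$ to $i-1$. Tuples outside the support are called *invalid* and are given the piece $0$.

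A piece violates checks only at the first positions of its blocks. The checks are linearly independent, so for a sum $c$ of checks we may define $B(c)$ as the set of blocks whose first check occurs in $c$. For a valid tuple,
$$c(p)=\#\{\text{entries of the tuple in }B(c)\}\pmod2.\tag{3}$$
The *home* of $y_i$ is the block of $i$, and the home of $x_t$ is the block of $\min\pi^{-1}(t)$. A variable can be nonzero in a piece only if its home occurs in the tuple.

Suppose the edges of a $q$-regular graph are labeled by blocks so that every vertex sees a valid tuple. The violations cancel along edges, and the pieces sum to a codeword. A small graph will generally have no useful labeling of this kind. We show that on a locally sparse graph, low-degree reasoning cannot detect this.

A graph is *$(r,T)$-sparse* if every set $U$ of at most $T$ vertices spans a subgraph of cycle rank at most $|U|/(2r)$. A vertex set is *separated* if its pairwise distances exceed $r+1$. Write $\partial W$ for the set of all edges meeting $W$.

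**Lemma 2.** *For all $r\ge2$ and $T\ge1$ there is a $q$-regular $(r,T)$-sparse graph on $s$ vertices, with $T\le s\le Te^{O(r)}$.*

*Proof.* See Appendix A.

**Theorem 2.** *There is a constant $C_0$ with the following property. Let $\Delta\ge1$ be an integer, let $r\ge C_0\sqrt{\ln n}$ be even, and let $T\ge C_0r\Delta\ln n$. Let $H$ be a $q$-regular $(r,T)$-sparse graph on $s$ vertices, $T\le s\le n$. Give each vertex $u$ a weakly correlated law $\rho_u$ on the labels of its edges. Put $\delta=n^{-10\Delta}$. Then there is a linear functional $\tilde{\mathbb E}$ on functions of the edge labeling $\varphi$, with $\tilde{\mathbb E}1=1$, such that:*

*(a) For $|W|\le\Delta$ there is a nonnegative measure $\mu_W$ on labelings of $\partial W$, supported on those that lie in the support of every $\rho_u$, $u\in W$. Every function $g$ of these labels satisfies $|\tilde{\mathbb E}g-\mu_W(g)|\le\delta\sup|g|$. If $W$ is separated, then $\frac12\bigotimes_{u\in W}\rho_u\le\mu_W\le2\bigotimes_{u\in W}\rho_u$.*

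*(b) If $f=\sum_jf_j$, where $f_j$ depends only on $\partial W_j$ and $|W_j|\le\Delta$, then $\tilde{\mathbb E}f^2\ge-\delta(\sum_j\sup|f_j|)^2$.*

*Proof.* See Appendix B.

We now make the two ends of one edge read different blocks. The two uncanceled violations are repaired by the interval between them.

**Theorem 3.** *There is a constant $C_1\ge5$ such that the following holds for every mixing interleaver. Let $D,h\ge1$ be integers with $D\Lambda^{C_1}\le n$ and $hL\le n/3$. Then there are an interval $E$ of length $hL$ and a level-$D$ pseudocodeword with*
$$\sum_i|\omega_i-1_E(i)|\le D\Lambda^{C_1}.$$

*Proof.* Let $r$ be the least even integer with $r\ge C_0\sqrt{\ln n}$, and put
$$K=q^{r+2},\quad \ell=\lceil30D\ln n\rceil,\quad J=2qK\ell,\quad\Delta=2qKJ,\quad T=\lceil C_0r\Delta\ln n\rceil .$$
Take $H$ from Lemma 2, with vertex set $V$. Its balls of radius $r+1$ have at most $K$ vertices. Put $\sigma=2es/\ell$ and $\mu=20qDL/n$. Since $\sigma\le\Lambda^{O(1)}$, a large $C_1$ ensures that
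$$\sigma^4\mu\le\tfrac12,\qquad 128qDL\le n,\qquad 46qsL\le D\Lambda^{C_1}\le n .$$

Let $\tau$ fix the last block and shift the others cyclically by $h$ places. It preserves $\nu$. Fix an edge $e_0$ with an endpoint $u_0$. Every vertex *reads* the labels of its edges, except that $u_0$ reads $\tau(\varphi_{e_0})$ on $e_0$. Choose $\rho_u$ so that the tuple read by $u$ has law $\rho$, and apply Theorem 2. Let $p_u$ be the piece of this tuple, and write $w^a=(a(p_u))_{u\in V}$.

We will choose a block $\beta_0$ that $\tau$ moves forward by $h$ places without wrapping. Let $I$ indicate $\varphi_{e_0}=\beta_0$, and let $E$ consist of the $h$ blocks starting at $\beta_0$. The word we imitate is $1_E+\sum_up_u$.

*Step 1: truncating the parity.* Order $V$. For a separated set $Z$, let $Z^+$ consist of the vertices outside $Z$ that lie within distance $r+1$ of an earlier vertex of $Z$. The greedy separated subset of $X\subseteq V$ equals $Z$ exactly when $Z\subseteq X\subseteq Z\cup Z^+$. These intervals therefore partition the subsets of $V$.

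Let $G$ be a function of $v=(v_u)_{u\in V}$, where each $v_u$ is a string of bits. Let $v|_X$ be $v$ with the coordinates outside $X$ set to zero. Grouping the Möbius expansion of $X\mapsto G(v|_X)$ by the intervals gives
$$G=\sum_{Z\text{ separated}}G_Z,\qquad G_Z(v)=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}G(v|_{Z'\cup Z^+}).\tag{4}$$
The term $G_Z(v)$ vanishes if $v_u=0$ for some $u\in Z$. It vanishes identically if $G$ is a sum of functions of fewer than $|Z|$ coordinates each.

For the parity $\chi(w)=(-1)^{\sum w_u}$ we have $|\chi_Z(w)|=2^{|Z|}\prod_{u\in Z}w_u$. Define
$$\Phi=\sum_{|Z|\le\ell}\chi_Z,\qquad g_a=(-1)^{a(1_E)}\Phi(w^a).$$
The suprema of the terms of $\Phi$ sum to at most $\sigma^\ell$. Also $\Phi(w)=\chi(w)$ unless $\operatorname{supp}w$ contains a separated set of size greater than $\ell$.

*Step 2: consequences of the checks.* Following [14], let $\mathcal D$ be the smallest set of forms that contains $0$ and the checks and is closed under sums of two elements whenever the sum has weight at most $4D$. We claim that
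$$\nu(B(c))\le16DL/n\qquad(c\in\mathcal D).\tag{5}$$
This holds for the checks. If $c$ is the sum of two forms satisfying (5), then $\alpha=\nu(B(c))\le1/(4q)$. Let $N$ count the entries of a $\rho$-random tuple in $B(c)$. Weak correlation gives
$$\Pr(N=1)\ge\mathbb EN-\mathbb EN(N-1)\ge q\alpha-q(q-1)(\alpha^2+\lambda\alpha)\ge q\alpha/2 .$$
By (3), $N=1$ forces the tuple to contain the home of a variable of $c$. This has probability at most $8qDL/n$, which proves (5).

*Step 3: approximate multiplicativity.* Let $|a|,|b|\le D$ and $|a'|\le2D$, with $c=a+b+a'\in\mathcal D$. We show that
$$\big|\tilde{\mathbb E}[I(g_ag_b-g_{a'})]\big|\le n^{-10D}.\tag{6}$$

Assign each edge $e\ne e_0$ to one endpoint. Let $v_u(\varphi)$ consist of $a(p_u)$, $b(p_u)$, and the bits $1[\varphi_e\in B(c)]$ of the edges assigned to $u$. For an arbitrary array $v$ of this shape, let $A_u,A'_u$ be the first two bits of $v_u$, and put
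$$A''_u=A_u+A'_u+(\text{sum of the bits of the edges }e\ne e_0\text{ at }u)+\kappa_u\pmod 2 .$$
The constant $\kappa_u$ is one exactly when $u$ is an end of $e_0$ and, given $I=1$, reads a block of $B(c)$ there. Thus $\sum_u\kappa_u=c(1_E)$ modulo 2. Define
$$G(v)=\Phi(A)\Phi(A')-(-1)^{c(1_E)}\Phi(A'').$$
Each edge bit occurs twice in $\sum_uA''_u$, so $G$ would vanish identically if $\Phi$ were replaced by $\chi$. Moreover $|G|\le2\sigma^{2\ell}$, and $G$ is a sum of functions of at most $J$ coordinates each.

By (3), $A''_u=a'(p_u)$ when $I=1$ and $u$ reads a valid tuple. Applying Theorem 2(a) to each term of $\Phi$, we see that the left side of (6) is at most $|\tilde{\mathbb E}[IG]|+2\sigma^\ell\delta$.

Let $Y$ be the set of vertices that read a block of $B(c)$ or the home of a variable of $a$ or $b$. By (5), $\rho_u(u\in Y)\le\mu$. Expand $G$ by (4), where only $|Z|\le J$ occurs. Let $W$ consist of $Z\cup Z^+$, its neighbors, and the ends of $e_0$. Then $|W|\le\Delta$.

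Suppose that $IG_Z\ne0$. Then $Z\subseteq Y$, and $G$ is nonzero at one of the arrays $v|_{Z'\cup Z^+}$. For that array, $A,A',A''$ are supported in $Y\cap W$, and one of their supports contains a separated set of size greater than $\ell$. Hence $Y\cap W$ contains a separated set of size $j=\max(|Z|,\ell)$.

Take a union bound over these sets under $\mu_W$, and apply the last assertion of Theorem 2(a) to each. At most $(es/\ell)^j$ sets $Z$ have a given value of $j$. Therefore
$$|\tilde{\mathbb E}[IG]|\le\sum_{j\ge\ell}\Big(\frac{es}{\ell}\Big)^j2^j\cdot2\sigma^{2\ell}\binom sj2\mu^j+n^{5J}\delta\le8\cdot2^{-\ell}+n^{5J}\delta .$$
This proves (6).

*Step 4: choosing $\beta_0$.* Let $I_\beta$ indicate $\varphi_{e_0}=\beta$. A $\rho$-random piece has $y_i=1$ with probability at most $2qL/n$. Applying Theorem 2(a) to the nonconstant terms of $\Phi$ gives
$$\sum_i\sum_\beta\big|\tilde{\mathbb E}[I_\beta(1-\Phi(w^{y_i}))]\big|\le2n\big((1+4qL/n)^s-1\big)+1\le15qsL .$$
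The permitted choices of $\beta_0$ have total measure at least $1/2$, and $\tilde{\mathbb E}I_\beta\ge\nu(\beta)/3\ge1/(3n)$. We can therefore choose $\beta_0$ with
$$\sum_i\big|\tilde{\mathbb E}[I(1-\Phi(w^{y_i}))]\big|\le90qsL\,\tilde{\mathbb E}I.\tag{7}$$

*Step 5: an exact solution.* The relation $a+a'\in\mathcal D$ is an equivalence on forms of weight at most $2D$. Choose a representative $\bar a$ of each class, with $\bar0=0$, and define
$$F_1(a)=\frac{\tilde{\mathbb E}[Ig_{\bar a}]}{\tilde{\mathbb E}I},\qquad F=\frac{F_1+n^{-2}1_{\mathcal D}}{1+n^{-2}} .$$
Then $F$ satisfies (1).

Equivalent forms give equal rows in (2), so it suffices to keep one form of weight at most $D$ from each class that has one. At most $n^{2D}$ forms remain, and on them the matrix of $1_{\mathcal D}$ is the identity. By (6), $F_1(a+b)$ is within $3n^{1-10D}$ of $\tilde{\mathbb E}[(Ig_a)(Ig_b)]/\tilde{\mathbb E}I$. Theorem 2(b) now bounds the least eigenvalue of the matrix of $F_1$ below by
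$$-3n^{1+2D}(n^{-10D}+\delta\sigma^{2\ell})\ge-n^{-2}.$$
Thus $F$ satisfies (2). Finally, (7) and the case $a=y_i$, $b=0$ of (6) give $\sum_i|\omega_i-1_E(i)|\le45qsL+1\le D\Lambda^{C_1}$. ∎

**Theorem 4.** *There is a constant $C=C(q)$ such that, for every mixing interleaver and every $D\ge1$, the level-$D$ decoder fails on some burst of at most $D\Lambda^C$ consecutive errors. On any fixed MBIOS channel with $0<\mathbb E|\gamma_1|<\infty$, and for $n$ large in terms of $q$ and the channel,*
$$\mathrm{WEP}\ge\exp(-D\Lambda^C).$$

*Proof.* Put $R=D\Lambda^{C_1}$. If $\Lambda R\le n/6$, apply Theorem 3 with $\Lambda R\le|E|\le2\Lambda R$. The resulting pseudocodeword has cost at most
$$\sum_{i\in E}\gamma_i+\sum_i|\gamma_i|\,|\omega_i-1_E(i)|.\tag{8}$$
On the BSC, flipping $E$ makes this at most $-|E|+R<0$.

For a general channel, symmetry and the assumption on $\gamma_1$ give $0<a<A$ with $p'=\Pr(-A\le\gamma_1\le-a)>0$. Condition on this event at every position of $E$. The first sum in (8) is at most $-a\Lambda R$. The second has conditional mean at most $(A+\mathbb E|\gamma_1|)R$. By Markov's inequality, the cost is negative with conditional probability at least $1/2$. Hence $\mathrm{WEP}\ge\frac12p'^{|E|}$.

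If $\Lambda R>n/6$, take $E=[n]$ and use any nonzero codeword. In both cases $|E|\le6\Lambda R$, so $C=C_1+2$ suffices. ∎

Theorems 1 and 4, Lemma 1, and the distance bound of [8] together give our main result.

**Theorem 5.** *Fix $q\ge3$, $\epsilon>0$ and $0<p\le(16eq)^{-12}$. There are $c,C>0$, depending only on $q$, such that a uniformly random RA($q$) code has the following properties with probability tending to one. For all $C\ln n\le D\le n^{1-2/q-\epsilon}$, the largest number $w_D$ of worst-case errors corrected by the level-$D$ decoder satisfies*
$$cD\le w_D\le De^{C\sqrt{\ln n}},$$
*and on the BSC with crossover probability $p$,*
$$\exp\big(-De^{C\sqrt{\ln n}}\big)\le\mathrm{WEP}\le\exp(-cD).$$

## IV. Discussion and Irregular Codes

ML decoding succeeds whenever a relaxation does. In the setting of Theorem 5, its error probability is therefore at most $\exp(-n^{1-2/q-o(1)})$. Every fixed level has error probability at least $\exp(-e^{O(\sqrt{\ln n})})$, by Theorem 4. In the range of Theorem 5, the semidefinite constraints improve on the linear ones by at most a factor $n^{o(1)}$, both in $w_D$ and in $-\ln\mathrm{WEP}$. The parity of $q$, which is essential to the Euler tour in [6], plays no role.

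The bounds extend to irregular codes. The proof of Theorem 1 is unchanged if $q$ is the largest repetition degree. For Theorem 4, suppose that the bits of some fixed degree $q\ge3$ occupy a fixed positive fraction of the positions, and choose the interleaver uniformly.

Setting the other information bits to zero leaves a uniformly random RA($q$) code whose code bits are repeated in consecutive runs. With high probability this code is mixing and all runs have length at most $\ln^2n$. The substitution sends each variable to a variable or to zero, and each check to a check or to zero. It therefore carries level-$D$ pseudocodewords of the regular code to those of the irregular code. The burst length and the error in Theorem 3 grow by at most a factor $\ln^2n$. Both conclusions of Theorem 4 thus hold with high probability, with a larger $C$.

The converse has two restrictions. First, it concerns these hierarchies, and does not cover iterative decoders or arbitrary convex programs designed for a particular code. Second, it requires mixing, which we have not established for the high-girth interleavers of [6]. By Lemma 1, it does apply to almost every code in any expurgated ensemble that retains an inverse-polynomial fraction of the interleavers. Finally, the noise level allowed in Theorem 1 is very small, and we make no claim about the true thresholds.

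## V. Summary

For random RA($q$) codes with $q\ge3$, and levels from logarithmic up to $n^{1-2/q-\epsilon}$, we have determined the error-correcting radius of the Sherali–Adams and Lasserre decoders within a factor $\exp(O(\sqrt{\ln n}))$. The same holds for the negative logarithm of their error probability on a low-noise BSC. The positive result charges each error to nearby positions of the competing word. The converse constructs a pseudocodeword close to a single burst.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $A,B\subseteq[n]$ be nonempty unions of blocks with $|A|\le|B|$. Let $N$ count the pairs $(i,i')\in A\times B$ with $i\ne i'$ and $\pi(i)=\pi(i')$. Its mean is $(q-1)(|A||B|-|A\cap B|)/(n-1)$.

Reveal, one at a time, the class $\pi^{-1}(t)$ of the first unrevealed position of $A$. This takes at most $|A|$ steps. Two outcomes of a step can be coupled by relabeling at most $2q$ positions, which changes $N$ by at most $4q^2$. If $B$ has $b$ blocks, Azuma's inequality gives
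$$\Pr\big(|N-\mathbb EN|>L^{-1/3}\sqrt{|A||B|}\big)\le2\exp\big(-L^{1/3}b/(32q^4)\big).$$
There are at most $n^{3b}$ such pairs $A,B$. Two coordinates of $\rho$ fall in $A$ and $B$ with probability $N/((q-1)n)$. So, except with probability $e^{-\Lambda}$, all $A,B$ satisfy
$$|\operatorname{Cov}_\rho(1_A(\beta),1_B(\beta'))|\le L^{-1/3}\sqrt{\nu(A)\nu(B)} .$$

We pass from sets to functions by a weak form of the argument in [22]. If $f\ge0$, then $f\le\sqrt n\|f\|$ and $\nu(f>t)\le\min(1,\|f\|^2/t^2)$. Hence $\int_0^\infty\sqrt{\nu(f>t)}\,dt\le(1+\ln n)\|f\|$. Integrating over the level sets of positive and negative parts bounds the correlation by $4(1+\ln n)^2L^{-1/3}\le\lambda$. ∎

*Proof of Lemma 2.* Erdős and Sachs [21] give a $q$-regular graph $H_0$ of girth at least $2r$ on $e^{O(r)}$ vertices. Replace each vertex by $N=\lceil Te^{Ar}\rceil$ copies, and each edge by an independent uniform perfect matching. The girth does not decrease.

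If sparsity fails, it fails on a connected subgraph with $v\le T$ vertices and cycle rank $c>v/(2r)$. The girth forces $c\ge2$, so $v<4r(c-1)$. Explore this subgraph from a root, marking each half-edge as unused, as leading to a new vertex, or as closing a cycle. There are at most $3^{qv}$ markings. Each of the $c$ closing edges has conditional probability at most $2v/N$. The probability of such a subgraph is therefore at most
$$|H_0|N\,3^{qv}(2v/N)^c\le\big(e^{O(r)-Ar}\big)^{c-1}.$$
For a large constant $A$, the sum over $c$ and $v$ is less than one. ∎

## Appendix B: Proof of Theorem 2

Put $M=n^{6q}$, $\theta=M^{30}$ and $d=4q\Delta$. For large $C_0$ we have $\lambda^r\le\theta^{-20}$, and every error of the form $2^{-T}\theta^{O(rd)}$ below is at most $\theta^{-10d}$.

Here $\mathbb E$ refers to independent labels of law $\nu$. Write the density of $\rho_u$ as $1+Q_u$, and put $Q_U=\prod_{u\in U}Q_u$. For each edge, choose a real orthonormal basis of the mean-zero functions of its label. Call all these functions $\xi_i$. There are at most $qn^2/2$ of them, and $|\xi_i|\le\sqrt n$. We write $i\in S$ if $\xi_i$ belongs to an edge of $S$.

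**1. Closed sets.** A *link* consists of distinct edges $e_0,\dots,e_j$ and distinct vertices $u_i\in e_{i-1}\cap e_i$, where $1\le j\le r$. For an edge set $S$, let $V_S$ be the set of vertices all of whose edges lie in $S$. Call $S$ *closed* if every link with $e_0,e_j\in S$ has all its vertices in $V_S$. Intersections of closed sets are closed, so every edge set $Z$ has a least closed superset $\operatorname{cl}Z$.

The set $\partial W$ is closed if no link with end edges in $\partial W$ has all its vertices outside $W$. Indeed, any maximal run of vertices outside $W$ in a link with such ends would be such a link. In particular, if $W$ is separated then $\partial W$ is closed and $V_{\partial W}=W$.

Given $Z\neq\emptyset$ with $|Z|\le2d$, start with its set of endpoints $W$ and repeatedly add the vertices of such links. Each addition brings at most $r$ vertices, and more edges than vertices. After $6|Z|$ additions we would have at most $8r|Z|$ vertices and cycle rank greater than $4|Z|$, contrary to sparsity. Hence
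$$|\operatorname{cl}Z|\le8qr|Z|.\tag{9}$$

Let $S$ be closed, and let $U\subseteq V\setminus V_S$ be connected in $H-S$. Then
$$|\partial U\cap S|\le\max(1,2|U|/r).\tag{10}$$
To see this, choose an endpoint in $U$ of each edge of $\partial U\cap S$. Closedness makes their pairwise distances in $(H-S)[U]$ at least $r$. If there are at least two, their balls of radius $r/2-1$ are disjoint and have at least $r/2$ vertices each.

**2. Weights.** Let $|U|\le T$ and $X\subseteq\partial U$. Call an edge *live* if it lies in $X$ or has both ends in $U$. The one-label marginals of $Q_u$ vanish. So $\mathbb E[Q_U\mid\varphi_X]=0$ unless every vertex of $U$ has at least two live edges. In all cases,
$$|\mathbb E[Q_U\mid\varphi_X]|\le\lambda^{3|U|/4}M^{|X|}.\tag{11}$$

Indeed, let $c$ be the cycle rank of $U$. In the nonzero case, the number $b$ of vertices with three or more live edges is at most $2c+|X|$. Fix the labels on $X$, on the live edges at these vertices, and on $c$ edges that together meet every cycle.

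The other vertices form at most $|X|+qb+c$ chains. A chain of $j$ vertices integrates to the kernel of an operator of norm at most $\lambda^j$ on $L^2(\nu)$, which is bounded by $n\lambda^j$. Each of the $b$ vertices contributes at most $n^q$. Since $\lambda\ge1/n$, the product is at most $\lambda^{|U|}M^{c+|X|}$. Now use $c\le|U|/(2r)$.

**3. The functional.** Work with power series in $z$ modulo $z^{T+1}$. Let $\mathbb E_z$ be expectation under the normalized weight $\prod_u(1+zQ_u)$. For a series $g=\sum g_jz^j$, put $\operatorname{ev}g=\sum_{j\le T}g_j$. Define
$$\tilde{\mathbb E}f=\operatorname{ev}\mathbb E_zf,\qquad P_Sf=\operatorname{ev}\mathbb E_z[f\mid\varphi_S].$$
Then $\tilde{\mathbb E}1=1$, and $P_S$ commutes with multiplication by functions of $\varphi_S$.

For coefficients in a normed algebra, put $[\![g]\!]=\sum_{j\le T}2^j|g_j|$. Bounding the discarded orders gives
$$|\operatorname{ev}(gh)-\operatorname{ev}g\operatorname{ev}h|\le2^{-T}[\![g]\!][\![h]\!],\qquad|\operatorname{ev}e^g-e^{\operatorname{ev}g}|\le2^{-T}e^{[\![g]\!]}.\tag{12}$$

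For a formal polynomial $f=\sum f_\alpha\xi^\alpha$, put $|f|_1=\sum|f_\alpha|$ and $|f|_\theta=\sum|f_\alpha|\theta^{|\alpha|}$. For a function of $\varphi_S$, let $|\cdot|_\theta$ be the infimum over polynomials in the $\xi_i$, $i\in S$, that represent it. This is an algebra norm, and it dominates the supremum. A function of $a$ labels that is bounded by one has norm at most $(n\theta)^a$.

Until Step 6, fix $S=\operatorname{cl}Z$ with $|Z|\le2d$. For complex $t$ with $\|t\|_\infty\le M^{-5}$, write
$$\Psi(t)=\log\mathbb E_z\big[e^{\sum t_i\xi_i}\mid\varphi_S\big]=\sum_j\Psi_j(t)z^j .$$

*Claim.* Each $\Psi_j$ is a sum of functions, analytic in $t$, that depend on at most $\max(1,2j/r)$ labels each and whose suprema sum to at most $\lambda^{j/2}$.

This is a cluster expansion (see [23, Chapter 5]). The case $j=0$ is immediate from independence. Tilting the label of $e\notin S$ by the exponential multiplies its law by $1+\zeta_e$, with $|\zeta_e|\le M^{-4}$. Thus $\Psi=\Psi_0+\log\Xi_S(t)-\log\Xi_S(0)$, where
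$$\Xi_S(t)=\sum_{U\subseteq V\setminus V_S}z^{|U|}w(U),\qquad w(U)=\mathbb E\Big[Q_U\prod_{e\in\partial U\setminus S}(1+\zeta_e)\,\Big|\,\varphi_S\Big].$$
The weight $w$ factors over the components of $U$ in $H-S$.

For connected $U$ of size $j\le T$, expand the product. If $j<r$, the term with no $\zeta_e$ vanishes, since $U$ spans a forest and meets at most one edge of $S$. By (10) and (11),
$$|w(U)|\le\lambda^{3j/4}M^{1+2j/r}\big(1[j\ge r]+2^{qj}M^{-3}\big)\le M^{-2}\lambda^{2j/3}.$$
Hence $\sum_U\lambda^{-|U|/2}\sup|w(U)|\le1/10$, where the sum is over connected sets of size at most $T$.

Expand $\log\Xi_S$ as a power series in these weights. The suprema of its terms of order $j$ sum to at most $-\lambda^{j/2}\ln(2-e^{1/10})\le\lambda^{j/2}/8$. A term can occur only if the union of its sets is connected in $H-S$. Otherwise, setting all other weights to zero would factor $\Xi_S$, and the logarithm would contain no mixed term. The claim now follows from (10).

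Split $\Psi=\Psi'+\Psi''$ into the orders below $r$ and the rest. The coefficients of $\Psi'$ are affine in $\xi$, and
$$[\![\Psi']\!]_1\le2n,\qquad[\![\Psi'']\!]_\theta\le\sum_{j\ge r}2^j\lambda^{j/2}\theta^{4j/r}\le\theta^{-4}.\tag{13}$$
In particular $[\![\Psi]\!]_\theta\le M\theta$. Since $\Psi(0)=0$, the Schwarz lemma gives $[\![\Psi]\!]_\theta\le1$ for $\|t\|_\infty\le\theta^{-2}$. Cauchy's estimate then gives $[\![\mathbb E_z[\xi^\alpha\mid\varphi_S]]\!]_\theta\le\theta^{3d}$ for $|\alpha|\le d$.

The density of $\varphi_S$ under $\mathbb E_z$ is $\prod_{u\in V_S}(1+zQ_u)\cdot\Xi_S(0)/\Xi_\emptyset(0)$. The bounds on the logarithms show that $\operatorname{ev}(\Xi_S(0)/\Xi_\emptyset(0))$ lies in $[\frac12,2]$. Let $\mu^S$ be the nonnegative measure whose density is this function times $\prod_{u\in V_S}(1+Q_u)$. By (9) and (12),
$$|\tilde{\mathbb E}[fg]-\mu^S(gP_Sf)|\le\theta^{-10d}|f|_1\sup|g|\tag{14}$$
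for every polynomial $f$ of degree at most $d$ and every function $g$ of $\varphi_S$. In particular, $\mu^S$ has mass at most 2. Taking $f=1$ and $S=\operatorname{cl}\partial W$ proves part (a).

**4. Linear forms.** Put $\Sigma_{ij}=\tilde{\mathbb E}[\xi_i\xi_j]$. Only forests contribute to the orders below $r$. By the vanishing rule of Step 2, these orders contribute nothing to $\tilde{\mathbb E}\xi_i$. To $\Sigma$ they contribute the identity, and a block of norm at most $\lambda^j$ for each pair of edges joined by a link with $j<r$ vertices. At most $2q^j$ such links start at a given edge.

By (13) for $S=\emptyset$ and Cauchy's estimate, the remaining orders contribute at most $\theta^{-3}$ to each entry. Thus
$$|\tilde{\mathbb E}\xi_i|\le\theta^{-3},\qquad\tfrac12\,\mathrm{Id}\preceq\Sigma\preceq2\,\mathrm{Id}.$$
Use $\Sigma$ as an inner product on linear forms in $\xi$. Let $\Pi_S$ be the orthogonal projection onto the span of the $\xi_j$, $j\in S$.

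By (13), $P_S\xi_i=\operatorname{ev}\partial_i\Psi(0)=\kappa+h+g$. Here $\kappa$ is a constant with $|\kappa|\le M^6$, $h$ is a linear form in the variables of $S$, and $|g|_\theta\le\theta^{-3}$. For $j\in S$, (14) shows that $\tilde{\mathbb E}[\xi_i\xi_j]$ and $\tilde{\mathbb E}[(P_S\xi_i)\xi_j]$ differ by at most $\theta^{-3}$. Hence $|\langle\xi_i-h,\xi_j\rangle|\le\theta^{-2}$. This gives $|\Pi_S\xi_i-h|_\theta\le1$, and so
$$|P_S\xi_i-\Pi_S\xi_i|_\theta\le M^7.\tag{15}$$

**5. Centered moments.** Define $m_\alpha=P_S[(\xi-\Pi_S\xi)^\alpha]/\alpha!$. Then $m_0=1$, and we claim that
$$|m_\alpha|_\theta<(M^7\sqrt\theta)^{|\alpha|}\qquad(1\le|\alpha|\le d).\tag{16}$$

Let $\psi(t)=\operatorname{ev}\Psi(t)-\sum t_i\Pi_S\xi_i$, and take $\|t\|_\infty\le M^{-6}\theta^{-1/2}$. The linear part of $\psi$ has norm at most $1/2$ by (15). By Cauchy's estimate, its higher terms have total norm at most $M\theta\sum_{j\ge2}(M\sqrt\theta)^{-j}\le1/2$. The coefficient of $t^\alpha$ in $e^\psi$ therefore has norm at most $e(M^6\sqrt\theta)^{|\alpha|}$.

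The generating function of the $m_\alpha$ is $\operatorname{ev}(e^\Psi)\,e^{-\sum t_i\Pi_S\xi_i}$. By (12), it differs from $e^\psi$ by at most $e^22^{-T}$ on $\|t\|_\infty\le\theta^{-2}$. Their coefficients of degree at most $d$ thus differ by at most one, which proves (16).

**6. Descent.** Identify the degree-$j$ part $f_j$ of a real formal polynomial with a symmetric $j$-tensor of linear forms. Give it the tensor norm induced by $\Sigma$, and define the Hilbert norm
$$\|f\|^2=\sum_j(\theta/2)^{2j}\|f_j\|_\Sigma^2 .$$
Symmetrization is a contraction, which gives the first bound below. Cauchy–Schwarz gives the second, and the third follows from it:
$$\|gf\|\le|g|_\theta\|f\|,\qquad|f_j|_\theta\le n^{2j}\|f\|,\qquad\sup_\varphi|f_j|\le(n^3/\theta)^j\|f\|.\tag{17}$$

The substitution $\Gamma_S:\xi_i\mapsto\Pi_S\xi_i$ is the orthogonal projection onto polynomials in the variables of $S$. The derivation $\nabla_j=\sum_i\Sigma_{ij}\,\partial/\partial\xi_i$ acts on degree $k$ as $k$ times contraction with $\xi_j$. On polynomials of degree at most $d$, its norm is at most $3d/\theta$. It commutes with $\Gamma_S$ when $j\in S$.

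Let $f$ minimize $\tilde{\mathbb E}f^2$ among polynomials of degree at most $d$ with $\|f\|=1$. Suppose that the minimum is $-\sigma<0$. We will subtract an approximate conditional expectation from $f$. This decreases $\|f\|$ and hardly increases $\tilde{\mathbb E}f^2$, which forces $\sigma$ to be small.

Choose an edge set $Z$ maximizing $M^{-|Z|}\|\Gamma_{\operatorname{cl}Z}f\|$. Put $S=\operatorname{cl}Z$ and $\eta=\|\Gamma_Sf\|$. By (17),
$$1=\sum_\alpha f_\alpha\langle f,\xi^\alpha\rangle\le M^d\max_{|Z'|\le d}\|\Gamma_{\operatorname{cl}Z'}f\| .$$
Hence $M^{-|Z|}\eta\ge M^{-2d}$. So $\eta\ge M^{-2d}$ and $|Z|\le2d$, and the preceding steps apply to $S$.

Given $j_1,\dots,j_k$, let $S'$ be the closure of $Z$ together with their edges. Maximality of $Z$ gives
$$\|\Gamma_S\nabla_{j_1}\cdots\nabla_{j_k}f\|=\|\Gamma_S\nabla_{j_1}\cdots\nabla_{j_k}\Gamma_{S'}f\|\le(3dM/\theta)^k\eta .$$
Inverting $\Sigma$, we obtain $\|\Gamma_S\partial^\alpha f\|\le(M^2/\theta)^{|\alpha|}\eta$.

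Choose polynomial representatives of the $m_\alpha$ that satisfy (16). Taylor's formula about $\Pi_S\xi$ shows that $P_Sf$ is represented by $R=\sum_\alpha m_\alpha\,\Gamma_S\partial^\alpha f$. There are at most $M^k$ multi-indices of degree $k$, so
$$\|R-\Gamma_Sf\|\le\eta\sum_{k\ge1}(M^{10}/\sqrt\theta)^k\le\eta/2 .$$

Let $g$ be the part of $R$ of degree at most $d$. It uses only variables of $S$, and therefore
$$\|f-g\|^2=1-\eta^2+\|\Gamma_Sf-g\|^2\le1-\tfrac34\eta^2 .$$
By (17), $\sup|R-g|\le(M/\theta)^d$. Using (14) and the inequality $g^2-2gR\le(g-R)^2$, we get
$$-\sigma\big(1-\tfrac34\eta^2\big)\le\tilde{\mathbb E}(f-g)^2\le-\sigma+3(M/\theta)^{2d}.$$
It follows that $\sigma\le4M^{6d}\theta^{-2d}\le\theta^{-d}$.

Thus $\tilde{\mathbb E}f^2\ge-\theta^{-d}\|f\|^2$ for every $f$ of degree at most $d$. A function as in part (b) has a representative of degree at most $d/4$ and norm at most $(n\theta)^{d/4}\sum_j\sup|f_j|$. Since $\theta^{-d}(n\theta)^{d/2}\le\delta$, part (b) follows. ∎
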